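# Sharp Sample Sizes for Variable Selection under Quasi-sparseness with a Large Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In quasi-sparse regression, at most $s$ of the $d$ coefficients are relevant, and the others are only known to lie in $[-\delta,\delta]$. Andrade and Fukumizu (2019) showed that disjunct support spike and slab priors identify the relevant variables when $d$ is fixed and the sample size $n$ grows. We ask how far $n$ can be reduced by any prior, selection rule and design, when relevant coefficients have magnitude at least $\Gamma\delta$ and $\Gamma\to\infty$.

For designs drawn in advance, the critical sample size is $d/\Gamma$ if $\Gamma\le\log_2 d$ and $2d\log d/\Gamma^2$ if $\Gamma\gg\log d$, with an entropy formula in between. For sequential designs and $s\to\infty$, the same formulas hold with $s$ in place of $d$ inside the logarithms. The lower bounds cover all designs with $n,s=o(d)$, even without noise. They are attained, including the leading constant, when $n$ is at least a fixed power of $d$ and, respectively, $\log s=o(\min\{d/n,\log d\})$ or $s^2=o(n)$.

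## 1 Introduction

Coefficients that are too small to matter are rarely exactly zero. Andrade and Fukumizu (2019) therefore call a variable relevant if its coefficient exceeds a threshold $\delta$ in magnitude. They place the spike prior on $[-\delta,\delta]$ and the slab prior outside this interval. Their Theorem 1 gives consistent Bayes factors for fixed $d$, randomly drawn covariates and $n\to\infty$. Their experiments, however, go down to $n=d/10$.

This raises the question of how small $n$ can be in a consistency result that covers all quasi-sparse coefficient vectors. The answer depends on the ratio $\Gamma$ between the smallest relevant magnitude and $\delta$. It also depends on the covariates, so a lower bound for one covariate distribution does not settle the question.

We prove lower bounds that allow every design, and match them with two simple designs. For $\Gamma\to\infty$, under the restrictions on $n$ and $s$ in Theorem 2(a,b), the critical sample sizes are as follows.

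| design | moderate gap | large gap |
|---|---|---|
| drawn in advance | $d/\Gamma$ for $\Gamma\le\log_2 d$ | $2d\log d/\Gamma^2$ for $\Gamma\gg\log d$ |
| sequential, $s\to\infty$ | $d/\Gamma$ for $\Gamma\le\log_2 s$ | $2d\log s/\Gamma^2$ for $\Gamma\gg\log s$ |

For bounded $\Gamma$, no method is uniformly consistent with $n=o(d)$. The prior that proves these bounds is itself a disjunct support spike and slab prior, whose spike has most of its mass near $\pm\delta$.

Section 2 discusses earlier bounds, and Section 3 defines the problem and the designs. We prove the lower bounds in Section 4 and the upper bounds in Section 5, and conclude in Section 6. Two lemmas are deferred to the appendices.

## 2 Related work

The closest results come from randomized sparse recovery. For one relevant variable, CountSketch (Charikar et al., 2002) needs $O((1+d/\Gamma^2)\log d)$ samples in our setting. Indyk et al. (2011) showed that sequential measurements reduce the logarithmic cost of sparse recovery. The lower bounds known to us do not determine the sample size under quasi-sparseness, for three reasons.

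- Bounds with a dense perturbation of the coefficients take it to be Gaussian (Aeron et al., 2010; Price and Woodruff, 2011, 2013). To fit in $[-\delta,\delta]^d$, it must have variance $O(\delta^2/\log d)$. The channel capacity argument then gives only $n\gtrsim d/\Gamma^2$ for designs drawn in advance. We improve this by a factor of order $\min\{\Gamma,\log d\}$ and find the constant.
- In adaptive sensing, the limits of sequential designs and the replacement of $\log d$ by $\log s$ are known (Arias-Castro et al., 2013; Castro, 2014; Malloy and Nowak, 2014). There, each measurement has fresh Gaussian noise. Here, the same bounded coefficients perturb all measurements, and a sequential design can learn about them.
- Analog error-correcting codes (Roth, 2020; Jiang et al., 2026) treat bounded perturbations with a few outliers. They require one matrix to work for all coefficient vectors at once, so their lower bounds do not apply when the design is drawn independently of the coefficients. Chen et al. (2026) study this distinction for exactly sparse vectors.

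Our designs are variants of CountSketch and of bisection, and the main contribution is the lower bound. Its proof uses the reweighting lemma of Cohen et al. (2015) and the coupling inequality of Marton (1986). It also bounds mutual information by Fisher information through a logarithmic Sobolev inequality, as in Aras et al. (2019).

## 3 Setting and proposed designs

We observe
$$y_k=\mathbf x_k^T\boldsymbol\beta+\sigma\omega_k,\qquad k=1,\dots,n,$$
with independent standard normal $\omega_k$. The constants $\sigma\ge0$ and $\delta>0$ are fixed, and we rescale so that $\delta=1$. For $s\ge1$, define
$$S(\boldsymbol\beta):=\{j:|\beta_j|>1\},\qquad 
\mathcal B(s,\Gamma):=\{\boldsymbol\beta:|S(\boldsymbol\beta)|\le s,\ |\beta_j|\ge\Gamma\text{ for }j\in S(\boldsymbol\beta)\}.$$

A *procedure* chooses the rows $\mathbf x_k$ of the design $X$ and returns a set $\hat S$. It may use $s$, $\Gamma$ and a random seed. It is *non-sequential* if $X$ depends only on the seed. This includes independent rows from any covariate distribution. In a *sequential* procedure, $\mathbf x_k$ may also depend on $y_1,\dots,y_{k-1}$.

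The *risk* is $\sup_{\boldsymbol\beta\in\mathcal B(s,\Gamma)}P(\hat S\ne S(\boldsymbol\beta))$. A procedure is *consistent* if its risk tends to zero as $d\to\infty$, where $n,s,\Gamma$ may depend on $d$.

**The threshold.** Let $L:=d/n$ and
$$\Lambda(t):=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}$$
for $|t|\le1$, with $\Lambda(t):=\infty$ otherwise. For $N\ge2$, set
$$\Psi(L,N):=L\cdot\max\{t\in[0,1]:L\Lambda(t)\le\log N\}.$$
The ratio $\Lambda(t)/t^2$ increases from $1/2$ to $\log2$ on $(0,1]$. Hence
$$\min\{L,\log N\}\le\Psi^2/L\le2\log N. \tag{1}$$
Also, $\Psi=L$ for $L\le\log_2N$, and $\Psi\sim\sqrt{2L\log N}$ for $L\gg\log N$. Solving $\Gamma=\Psi(d/n,N)$ for $n$, with $N=d$ or $N=s$, gives the table in Section 1. Since $\sqrt a\,\Psi(L,N)\le\Psi(aL,N)\le a\Psi(L,N)$ for $a\ge1$, a sharp threshold in $\Gamma$ is also sharp in $n$.

**The designs.** A *random partition* divides the variables uniformly at random into a given number of cells, whose sizes differ by at most one. It also gives each variable an independent random sign. To *measure* a cell, we use its signed indicator vector, multiplied by an amplitude, as a row of $X$. The cell is *flagged* if the response divided by the amplitude has magnitude at least a threshold $x_0$.

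- **Design A (non-sequential).** Measure all cells of $K$ independent random partitions. Select a variable if all $K$ of its cells are flagged.
- **Design B (sequential).** Measure all cells of one random partition. Split each flagged cell with more than one element into halves, measure both, and continue recursively, stopping if $n$ samples are used up. Select the flagged singletons.

The amplitude is $\sqrt{n/K}$ in Design A and $\sqrt{n/(2+\log_2d)}$ in Design B. Thus each covariate has empirical second moment at most one. The lower bounds need no such normalization.

## 4 Asymptotic lower bounds

**Theorem 1.** *Let $L\to\infty$ and fix $\varepsilon\in(0,1)$.*

*(a) If $\Gamma\le(1-\varepsilon)\Psi(L,d)$, every non-sequential procedure has risk at least $\varepsilon/8-o(1)$.*

*(b) If $s\to\infty$, $s=o(d)$ and $\Gamma\le(1-\varepsilon)\Psi(L,s)$, every sequential procedure has risk at least $\varepsilon/4-o(1)$.*

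*(c) If $\Gamma=O(\sqrt L)$, no sequential procedure is consistent.*

In particular, these limits apply to selection by Bayes factors under any priors.

**Reductions.** A procedure can add noise to its own observations, so we take $\sigma=0$. We bound average errors under priors that do not depend on the procedure, so we may fix the seed. We may also assume that the rows of $X=X(\mathbf y)$ are orthonormal. Indeed, replace each row by its normalized component orthogonal to the earlier rows, or by a new orthogonal direction if this component is zero. The original responses can be computed from the new ones.

**The spike.** Let $\eta:=\varepsilon/20$. Choose an even density $f$ on $[-1+2\eta,1-2\eta]$, smooth and positive on this closed interval, with variance $\nu\ge1-\varepsilon/4$. Let
$$g(x)=e^{-\rho(x)}\propto(\eta^2-x^2)^{12}\qquad\text{on }(-\eta,\eta).$$
We use the same letters for the product densities. Let $U,V,M\in\mathbb R^d$ be independent with densities $f,g,g$, and write $P_\theta$ for probabilities under
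$$\boldsymbol\beta=\theta+U+V+M.$$
The background $U+V+M$ lies in $[-1,1]^d$. We will tilt $U$ to imitate a relevant coefficient, and shift $V$ to make the imitation exact. The component $M$ keeps a sequential design from learning much about $U$ and $V$.

**Proposition 1.** *Let $L\to\infty$, let $N\ge2$ be arbitrary, and put $\gamma:=(1-\varepsilon)\Psi(L,N)+1$. For every procedure as above, there are events $E_j^+,E_j^-$ such that, for all $\theta\in\mathbb R^d$, all $j$ and all sets $S$,*
$$P_{\theta\mp\gamma e_j}(\hat S=S)\ \ge\ N^{-1+\varepsilon/4}\,P_\theta(\hat S=S,\ E_j^\pm), \tag{2}$$
$$\frac1d\sum_{j=1}^dP_\theta(E_j^+\cup E_j^-)\ \ge\ \frac\varepsilon4-o(1). \tag{3}$$
*The $o(1)$ term is uniform in $\theta$ and the procedure. For a non-sequential procedure, $P_\theta(E_j^+)=P_\theta(E_j^-)$, and this probability does not depend on $\theta$.*

*Proof.* Constants $C$ depend only on $\varepsilon$. Put
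$$\alpha:=\frac1{(1-\varepsilon/4)L},\qquad\lambda:=\gamma^2\alpha,\qquad\ell:=\frac{\Lambda(\gamma\alpha/\nu)}\alpha.$$
Then $\alpha\to0$. By (1), $\Psi\to\infty$, so eventually $\gamma\alpha/\nu\le(1-\varepsilon/3)\Psi/L$. Using the convexity of $\Lambda$, we get
$$\gamma\alpha\le(1-\varepsilon/3)\nu,\qquad\alpha\lambda\le1,\qquad\lambda/2\le\ell\le(1-\varepsilon/3)\log N. \tag{4}$$

**Spreading out a coefficient.** Lemma 1 in Appendix A gives weights $W=\operatorname{diag}(w_i)$, with $0\le w_i\le1$, that have two properties. The orthogonal projection $\Pi$ onto the row space of $XW$ satisfies $\Pi_{ii}\le\alpha$ for all $i$. The set $G:=\{j:w_j=1\}$ has at least $d-n/\alpha=\varepsilon d/4$ elements. All these objects are functions of $X(\mathbf y)$.

Let $T:=\gamma W\Pi$. Since $XW\Pi=XW$, we have $XTe_j=\gamma Xe_j$ for $j\in G$. Moreover,
$$|T_{ij}|\le\gamma\alpha,\qquad\sum_iT_{ij}^2\le\lambda,\qquad\sum_jT_{ij}^2\le\lambda. \tag{5}$$

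**Tilting instead of shifting.** Shifting the background by $Te_j$ would push it out of the cube. Instead, for $|t|\le(1-\varepsilon/3)\nu$, consider the density $f_t(u):=f(u)(1+tu/\nu)$, which has mean $t$. Let $\Phi_t$ be the increasing map that transports $f$ to $f_t$, and define
$$h(t,u):=\log\big(1+t\Phi_t(u)/\nu\big),\qquad r(t,u):=\Phi_t(u)-u-t.$$
By the implicit function theorem, both functions are smooth on their compact domain. Both vanish at $t=0$. Hence, for a bounded function $\varphi$,
$$|h(t,u)+h(-t,u)|\le Ct^2,\qquad|r(t,u)-t\varphi(u)|\le Ct^2. \tag{6}$$
Since $f_t$ has mean $t$ and $f$ is even,
$$\mathbb E\,r(t,U_1)=0,\qquad\mathbb E\,h(t,U_1)=\mathbb E\,\Lambda(tU_1/\nu)\le\Lambda(t/\nu). \tag{7}$$

Define matrices $R^\pm$ and $Z^\pm$ by
$$R^\pm_{ij}:=r(\pm T_{ij},U_i)/w_i,\qquad Z^\pm:=W\Pi R^\pm.$$
If $w_i=0$, then row $i$ of $\Pi$ vanishes, and we set $R^\pm_{ij}:=0$. By (6),
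$$R^\pm_{ij}=\pm\gamma\varphi(U_i)\Pi_{ij}+O(\gamma^2\Pi_{ij}^2).$$
The remainder matrix has absolute row and column sums at most $C\lambda$, and hence operator norm at most $C\lambda\le C\gamma$. Therefore
$$|R^\pm_{ij}|\le C\gamma|\Pi_{ij}|,\qquad\|R^\pm\|\le C\gamma,\qquad\|R^++R^-\|\le C\lambda. \tag{8}$$

**Change of measure.** Let $q(\mathbf y\mid b)$ be the density of the responses when $\boldsymbol\beta=b+M$. By Lemma 2 in Appendix B, it depends on $b$ only through $X(\mathbf y)b$. Under $P_\theta$, the responses have density
$$p_\theta(\mathbf y)=\iint f(u)g(v)\,q(\mathbf y\mid\theta+u+v)\,du\,dv.$$
Fix $\mathbf y$, an index $j\in G$ and a sign. In the integral for $p_{\theta\mp\gamma e_j}$, call the variables $\tilde u,\tilde v$ and substitute
$$\tilde u_i=\Phi_{\pm T_{ij}}(u_i),\qquad\tilde v=v-Z^\pm(u)e_j.$$
Then $\tilde u=u\pm Te_j+WR^\pm e_j$. Since $XZ^\pm=XWR^\pm$,
$$X(\theta\mp\gamma e_j+\tilde u+\tilde v)=X(\theta+u+v).$$
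It follows that
$$p_{\theta\mp\gamma e_j}(\mathbf y)\ge p_\theta(\mathbf y)\,\mathbb E_\theta\big[e^{-\Delta_j^\pm}\mid\mathbf y\big],\qquad
\Delta_j^\pm:=\sum_ih(\pm T_{ij},U_i)+\log\frac{g(V)}{g(V-Z^\pm e_j)},$$
where $\Delta_j^\pm=\infty$ is allowed. This proves (2) for
$$E_j^\pm:=\{j\in G,\ \Delta_j^\pm\le(1-\varepsilon/4)\log N\}.$$

If $X$ is fixed, these events depend only on $(U,V)$. Since $\Phi_{-t}(-u)=-\Phi_t(u)$, the symmetry $(U,V)\mapsto(-U,-V)$ exchanges them. This proves the last claim of the proposition.

To prove (3), we bound the average of $\Delta_j^+$ and $\Delta_j^-$, in which the first-order terms cancel. Let $J$ be uniform on $\{1,\dots,d\}$ and independent of everything else. Under $P_\theta$, Lemma 2 provides a copy $(U',V')$ of $(U,V)$ that is independent of $\mathbf y$. The number $H$ of coordinates at which the two pairs differ satisfies
$$\mathbb EH\le Cd\alpha^{1/4}. \tag{9}$$

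**Cost of the tilt.** Let $A_j(u):=\frac12\sum_i[h(T_{ij},u_i)+h(-T_{ij},u_i)]$. By (5), (7) and the monotonicity of $\Lambda(t)/t^2$,
$$\mathbb E[A_j(U')\mid\mathbf y]\le\sum_i\Lambda(T_{ij}/\nu)\le\frac{\Lambda(\gamma\alpha/\nu)}{(\gamma\alpha)^2}\,\lambda=\ell.$$
By (5) and (6), the conditional variance is at most $C\sum_iT_{ij}^4\le C\alpha\lambda^2$. The same bounds give $\sum_j|A_j(U)-A_j(U')|\le C\lambda H$. Thus
$$\mathbb E\,(A_J(U)-\ell)_+\le C\lambda\alpha^{1/4}. \tag{10}$$

**Size of the correction.** Fix a sign and omit it. Given $\mathbf y$, each column of $R(U')$ has independent centered entries. By (8),
$$\mathbb E\big[\|\Pi R(U')e_j\|^2\mid\mathbf y\big]\le C\sum_i\Pi_{ii}\gamma^2\Pi_{ij}^2\le C\alpha\lambda.$$
Also $\|R(U)-R(U')\|_F^2\le C\lambda H$. Hence
$$\mathbb E\|Ze_J\|^2\le\mathbb E\|\Pi Re_J\|^2\le C\lambda\alpha^{1/4}. \tag{11}$$
Since $\|\Pi e_i\|^2\le\alpha$, we have the deterministic bounds
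$$|Z_{ij}|\le\sqrt\alpha\,\|\Pi Re_j\|,\qquad\zeta_i:=\sum_jZ_{ij}^2\le\alpha\|R\|^2\le C\lambda. \tag{12}$$

Let $D_i:=\eta-|V_i|$, whose density is at most $Cx^{12}$. By (4), (11), (12) and Markov's inequality, $\max_i|Z_{iJ}|\le\alpha^{1/10}$ except with probability $C\alpha^{1/20}$. The probability that this bound holds but $|Z_{iJ}|>D_i/2$ for some $i$ is at most
$$\frac4d\sum_i\mathbb E\big[\zeta_iD_i^{-2};\,D_i<2\alpha^{1/10}\big]\le C\lambda\alpha^{11/10}\le C\alpha^{1/10}.$$
So, with probability $1-o(1)$,
$$|Z^\pm_{iJ}|\le D_i/2\quad\text{for all $i$ and both signs.} \tag{13}$$

**Cost of the correction.** Write $\rho'(V)$ for the vector with entries $\rho'(V_i)$. On the event (13), Taylor's formula gives
$$\log\frac{g(V)}{g(V-Z^\pm e_J)}\le-\rho'(V)^TZ^\pm e_J+CQ^\pm,\qquad Q^\pm:=\sum_i(Z^\pm_{iJ}/D_i)^2.$$
By the Cauchy–Schwarz inequality, (11) and (12),
$$\mathbb EQ^\pm\le\Big(\frac1d\sum_i\mathbb E\zeta_i^2\Big)^{1/2}\big(\mathbb ED_1^{-4}\big)^{1/2}\le C\lambda\alpha^{1/8}. \tag{14}$$

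It remains to bound the sum of the two linear terms. The entries of $\rho'(V')$ are independent, centered and independent of $\mathbf y$, so $\mathbb E\|\Pi W\rho'(V')\|^2\le Cn$. Their fourth moments are finite, so (9) and the Cauchy–Schwarz inequality give $\mathbb E\|\rho'(V)-\rho'(V')\|^2\le Cd\alpha^{1/8}$. With (8), we obtain
$$\mathbb E\big|\rho'(V)^T(Z^++Z^-)e_J\big|\le\frac{C\lambda}{\sqrt d}\,\mathbb E\|\Pi W\rho'(V)\|\le C\lambda\alpha^{1/16}. \tag{15}$$

**Putting the bounds together.** By (4), (10), (13)–(15) and Markov's inequality,
$$\tfrac12(\Delta_J^++\Delta_J^-)\le(1-\varepsilon/4)\log N$$
with probability $1-O(\alpha^{1/20})$. On this event, at least one of $\Delta_J^+,\Delta_J^-$ obeys the same bound. Since $P(J\in G)\ge\varepsilon/4$, (3) follows. ∎

*Proof of Theorem 1.* Let $\Theta_k$ be the set of vectors with exactly $k$ nonzero entries, each equal to $\pm\gamma$. In each case below, for large $d$ and $\theta\in\Theta_k$ with $k\le s$, we have $\boldsymbol\beta\in\mathcal B(s,\Gamma)$ and $S(\boldsymbol\beta)=\operatorname{supp}\theta$ under $P_\theta$.

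(a) Take $N=d$, and let $\mathcal E:=\frac1d\sum_jP_{\gamma e_j}(\hat S\ne\{j\})$. Apply (2) with $\theta=\gamma e_j$, $S=\{j\}$ and the event $E_j^+$. By (3) and the last claim of Proposition 1,
$$1\ge\sum_jP_0(\hat S=\{j\})\ge d^{\varepsilon/4}\big(\varepsilon/8-o(1)-\mathcal E\big).$$
Thus $\mathcal E\ge\varepsilon/8-o(1)$.

(b) Take $N=s$, and let $\mathcal E$ be the average error probability over $\Theta_{s-1}$. Sum (2), with $S=\operatorname{supp}\theta$, over $\theta\in\Theta_{s-1}$, $j\notin S$ and both signs. The left side becomes
$$\sum_{\theta'\in\Theta_s}\ \sum_{j\in\operatorname{supp}\theta'}P_{\theta'}\big(\hat S=\operatorname{supp}\theta'\setminus\{j\}\big)\le|\Theta_s|\le\frac{2d}s|\Theta_{s-1}|,$$
because the events in the inner sum are disjoint. By (3), the right side is at least
$$s^{-1+\varepsilon/4}\,d\,|\Theta_{s-1}|\,\big(\varepsilon/4-o(1)-s/d-\mathcal E\big).$$
Hence $\mathcal E\ge\varepsilon/4-o(1)-s/d-2s^{-\varepsilon/4}$.

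(c) Take $\varepsilon=1/2$. By (1), there is a constant $N$ with $\Gamma\le\Psi(L,N)/2$ eventually. Let $\mathcal E_k$ be the average error probability over $\Theta_k$. Summing (2) with $\theta=0$ and $S=\emptyset$ gives $\mathcal E_0+2N\mathcal E_1\ge1/8-o(1)$. ∎

## 5 Asymptotic upper bounds

**Theorem 2.** *Let $L\to\infty$ and $n\ge d^c$, where $c\in(0,1)$ and $\varepsilon>0$ are fixed. In each of the following cases there is a consistent procedure of the stated type, with $\sum_kx_{kj}^2\le n$ for all $j$.*

*(a) Non-sequential: $\log s=o(\min\{L,\log d\})$ and $\Gamma\ge(1+\varepsilon)\Psi(L,d)$.*

*(b) Sequential: $s\to\infty$, $s^2=o(n)$ and $\Gamma\ge(1+\varepsilon)\Psi(L,s)$.*

*(c) Sequential: $s$ is bounded and $\Gamma/\sqrt L\to\infty$.*

*(d) Non-sequential: $s\le nd^{-c}$ and $\Gamma\ge C_c\Psi(L,d)$, where $C_c$ depends only on $c$.*

Parts (a)–(c) match the three parts of Theorem 1. Part (d) shows that Theorem 1(a) still has the right order for much larger $s$.

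*Proof.* After division by the amplitude, all $n$ noise terms have magnitude at most one with probability $1-o(1)$. We discard the complementary event. Below, $c'$ and $C$ denote positive constants.

**Tail bound.** Let $B$ be the signed sum of the irrelevant coefficients in a cell of size at most $b$. Its moment generating function is at most $\cosh^b$, so Chernoff's bound gives
$$P(|B|\ge x)\le2e^{-b\Lambda(x/b)}\le2e^{-x^2/(2b)}. \tag{16}$$
For $\kappa>1$ and $b\le\kappa L$, this implies
$$P\big(|B|\ge\kappa^2\Psi(L,N)\big)\le2N^{-\kappa^4L/b}. \tag{17}$$
Indeed, if $\Psi=L$, the event is empty. Otherwise $L\Lambda(\Psi/L)=\log N$, and (17) follows from the monotonicity of $\Lambda(t)/t^2$.

Two given variables share a cell with probability at most $b/d$. In (a) and (b) we will have $b\le CL$, a bounded number of partitions, and $s^2=o(n)$. So, with probability $1-o(1)$, no cell contains two relevant variables. In these two parts, put $\kappa:=(1+\varepsilon)^{1/4}$.

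**Part (a).** Use Design A with $x_0=\kappa^3\Psi$, where $\Psi=\Psi(L,d)$. A cell with exactly one relevant variable is unflagged only if $|B|\ge(\kappa^4-\kappa^3)\Psi-1$. By (1) and (16), this has probability at most $2e^{-c'\min\{L,\log d\}}=o(1/s)$. So all relevant variables are selected with probability $1-o(1)$.

The cell of an irrelevant variable is flagged only if it contains a relevant variable or $|B|\ge\kappa^2\Psi$. These events are independent across partitions. We distinguish two cases.

If $L\le(\log d)^2$, take $K=2$. Give the first partition $\lceil d/\lfloor\kappa L\rfloor\rceil\sim n/\kappa$ cells, and use the remaining samples for the second. Apply (17) to the first and (16) to the second. The expected number of false positives is at most
$$\big(\kappa sL+2d^{1-\kappa^3}\big)\big(Cs/n+2e^{-c'\min\{L,\log d\}}\big).$$
This tends to zero, because $\log(sL)=o(\min\{L,\log d\})$.

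If $L>(\log d)^2$, take $K=\lceil4/c\rceil$ partitions with $\lfloor n/K\rfloor$ cells each. Now $b\sim KL$ and $\Psi^2\sim2L\log d$. By (16), the expected number of false positives is eventually at most
$$d\big(d^{-c/2}+2d^{-\kappa^3/K}\big)^K\to0.$$

**Part (b).** Use Design B with $x_0=(\kappa^4-\kappa^3)\Psi$, where $\Psi=\Psi(L,s)$. Start with $m=\lceil d/b\rceil\sim n/\kappa$ cells, where $b=\lfloor\kappa L\rfloor$. Fix the entire splitting tree in advance, independently of the signs. Its depth is at most $\lceil\log_2b\rceil$, and cells at depth $l$ have size at most $b/\max\{1,2^{l-1}\}$.

A cell with exactly one relevant variable is unflagged only if $|B|\ge\kappa^3\Psi-1\ge\kappa^2\Psi$. By (17), the probability that this happens anywhere in the tree is at most
$$2s\sum_{l\ge0}s^{-\kappa^3\max\{1,2^{l-1}\}}\to0.$$
An irrelevant singleton is never flagged, since eventually $x_0>2$.

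It remains to count the samples. A cell without relevant variables is flagged only if $|B|\ge x_0-1$. Since $\Psi^2/L\to\infty$, (16) bounds the expected number of such cells by
$$m\sum_{l\ge0}2^{l+1}e^{-c'2^l\Psi^2/L}=o(n).$$
Only $O(s\log d)=o(n)$ cells contain a relevant variable. Each flagged cell causes at most two more measurements. The total is $n/\kappa+o_p(n)$, so the search finishes within $n$ samples with probability $1-o(1)$.

**Part (c).** Apply (b) with a larger sparsity bound that tends to infinity slowly enough, and use (1).

**Part (d).** Take $K=\lceil3/c\rceil$ partitions with $\lfloor n/K\rfloor$ cells each. Put $\kappa=2K$, $C_c=3\kappa^2$ and $x_0=\Gamma/2$. Select a variable if a majority of its cells are flagged. By (17), each of its cells gives the wrong answer with probability at most $\kappa s/n+2/d=O(d^{-c})$. By independence across partitions, the majority is wrong with probability $O(d^{-3/2})$. A union bound completes the proof. ∎

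These results can also be stated for posterior model probabilities.

**Corollary 1.** *Suppose that $\sigma$ is known and $\boldsymbol\beta$ is drawn from the prior. Under the conditions of Theorem 2 and with its designs, the posterior probability of $S(\boldsymbol\beta)$ tends to one in probability for every prior on $\mathcal B(s,\Gamma)$. Under the conditions of Theorem 1(a) or (b), there is a disjunct support spike and slab prior for which this fails with every design of the corresponding type.*

*Proof.* Let $\pi_S$ be the posterior probability of model $S$, given the seed and the responses. Then
$$\mathbb E\pi_{S(\boldsymbol\beta)}=\mathbb E\sum_S\pi_S^2\ge\big(\mathbb E\max_S\pi_S\big)^2.$$
The quantity $\mathbb E\max_S\pi_S$ is at least the success probability of any selection rule for that design. This proves the first claim.

For the second, take the prior used in the proof of Theorem 1. If $\pi_{S(\boldsymbol\beta)}\to1$, the highest posterior model would have vanishing average error, contradicting the bound on $\mathcal E$. ∎

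## 6 Conclusions

For a growing gap $\Gamma$, and within the ranges of Theorem 2(a,b), consistent selection under quasi-sparseness has the sharp threshold $\Gamma=\Psi(d/n,d)$ for designs drawn in advance and $\Gamma=\Psi(d/n,s)$ for sequential designs. Below these thresholds, no prior, covariate distribution or noise level gives a uniform version of the consistency result of Andrade and Fukumizu (2019).

We have not determined the leading constants for bounded $\Gamma$ or for larger $s$. Our upper bounds use designs with dependent rows, and they make no claim about the truncated normal prior of Andrade and Fukumizu at a fixed coefficient vector.

## Appendix A: Reweighting

The following lemma is due to Cohen et al. (2015). We include a proof that also gives measurability.

**Lemma 1.** *For $X\in\mathbb R^{n\times d}$ and $\alpha>0$, there is $w\in[0,1]^d$, measurable in $X$, with at most $n/\alpha$ entries below one, such that the orthogonal projection $\Pi$ onto the row space of $X\operatorname{diag}(w)$ has $\Pi_{ii}\le\alpha$ for all $i$.*

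*Proof.* Let $a_i$ be the columns of $X$. For $\mu\ge0$, put $\Sigma_\mu(w):=\sum_kw_k^2a_ka_k^T+\mu I$ and
$$\mathcal W_\mu:=\{w\in[0,1]^d:w_i^2a_ia_i^T\preceq\alpha\Sigma_\mu(w)\text{ for all }i\}.$$
This set is compact and contains zero. For $\mu>0$, constraint $i$ says that $\tau_i:=w_i^2a_i^T\Sigma_\mu^{-1}a_i\le\alpha$. Raising $w_i$ preserves all other constraints. So, at a maximizer of $\sum_iw_i$, every $i$ with $w_i<1$ has $\tau_i=\alpha$. Since $\sum_i\tau_i\le n$, there are at most $n/\alpha$ such indices. A subsequential limit as $\mu\to0$ lies in $\mathcal W_0$ and obeys the same bound.

The set $\mathcal W_0$ is closed under coordinatewise maxima, so it has a largest element $w$, which also obeys the bound. The graph of $X\mapsto\mathcal W_0$ is closed. Hence $w$ is upper semicontinuous in $X$, and so measurable. Finally, with $0/0:=0$,
$$\Pi_{ii}=\sup_z\frac{w_i^2(a_i^Tz)^2}{z^T\Sigma_0(w)z}\le\alpha.\qquad∎$$

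## Appendix B: Decoupling a sequential design

**Lemma 2.** *Consider a deterministic noiseless sequential design with $n<d$ orthonormal rows. For $\boldsymbol\beta=b+M$, the responses have a density $q(\mathbf y\mid b)$ that depends on $b$ only through $X(\mathbf y)b$. Under any $P_\theta$, on an extended probability space, there is a copy $(U',V')$ of $(U,V)$, independent of $\mathbf y$, with*
$$\mathbb E\,\#\{i:(U_i,V_i)\ne(U_i',V_i')\}\le Cd\,(n/d)^{1/4},$$
*where $C$ depends only on $f$ and $g$.*

*Proof.* The coefficient vectors that produce $\mathbf y$ form the affine space $F_{\mathbf y}:=\{z:X(\mathbf y)z=\mathbf y\}$. Applying Fubini's theorem one row at a time gives
$$q(\mathbf y\mid b)=\int_{F_{\mathbf y}}g(z-b)\,dz.$$
This is unchanged when $b$ is translated by an element of $\ker X(\mathbf y)$, which proves the first claim.

**Fisher information.** By the first claim, $\nabla_b\log q=\mathbb E[\rho'(M)\mid\mathbf y]$ lies in the row space of $X(\mathbf y)$. Jensen's inequality gives
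$$\mathbb E\|\nabla_b\log q\|^2\le\sum_{k=1}^n\mathbb E\big(\mathbf x_k^T\rho'(M)\big)^2.$$
Given $y_1,\dots,y_{k-1}$, the vector $M$ has density proportional to $g$ on an affine space, and $\mathbf x_k$ is a fixed direction parallel to that space. The function $g$ is twice continuously differentiable with compact support, so its second derivative in this direction integrates to zero over the space. Hence
$$\mathbb E\big(\mathbf x_k^T\rho'(M)\big)^2=\mathbb E\sum_ix_{ki}^2\,\rho''(M_i).$$
The numbers $\sum_kx_{ki}^2$ lie in $[0,1]$ and sum to $n$. By the Cauchy–Schwarz inequality, uniformly in $b$,
$$\mathbb E\|\nabla_b\log q\|^2\le\big(nd\,\mathbb E\rho''(M_1)^2\big)^{1/2}\le C\sqrt{nd}. \tag{18}$$

**Coupling.** Let $\mu$ be the law of $(U,V)$. We use two standard facts (Ledoux, 2001, Chapters 5 and 6).

First, densities bounded above and below on a compact interval satisfy a logarithmic Sobolev inequality, as do uniformly log-concave densities, and the inequality tensorizes. Thus
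$$\operatorname{Ent}_\mu(\phi)\le C\int\frac{\|\nabla\phi\|^2}{\phi}\,d\mu$$
for nonnegative continuously differentiable $\phi$, with $C$ independent of $d$. Apply this to $\phi(u,v)=q(\mathbf y\mid\theta+u+v)$ and integrate over $\mathbf y$. By (18), the conditional law $\mu_{\mathbf y}$ of $(U,V)$ satisfies
$$\mathbb E\operatorname{KL}(\mu_{\mathbf y}\,\|\,\mu)\le C\sqrt{nd}.$$

Second, Marton's inequality states that any law $\mu'$ can be coupled with a product $\mu$ of $d$ factors so that the expected number of differing coordinates is at most $(d\operatorname{KL}(\mu'\|\mu)/2)^{1/2}$. Apply it to $\mu_{\mathbf y}$, with the pairs $(U_i,V_i)$ as coordinates. The resulting $(U',V')$ has conditional law $\mu$ for every $\mathbf y$, so it is independent of $\mathbf y$. Jensen's inequality gives the stated bound. ∎
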